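# Optimal control with jumps and random coefficients: volatility conditions for the semimartingale property of the value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a stochastic differential equation with random coefficients, Poisson jumps of finite intensity, a compact control set and a recursive cost. Meng, Dong, Shen and Tang asked under which conditions the value function $V(\cdot,x)$ is a semimartingale. We determine exactly which compact sets $\Sigma$ of constant volatility matrices guarantee this property in every problem where they are available to the controller, whatever further actions and state variables the problem has.

For Lipschitz data, the property is guaranteed at every state if and only if $0\in\Sigma$. It is guaranteed at almost every state if and only if $(1,0,0)$ is a linear combination of the triples $(1,\tau,\tau\tau^\top)$, $\tau\in\Sigma$. For data with Lipschitz first derivatives, it always holds at almost every state, and it is guaranteed at every state if and only if $0$ lies in the convex hull of $\Sigma$.

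The sufficient conditions have versions for random, state-dependent and degenerate volatilities. One counterexample has additive noise and costs that are trigonometric polynomials in the state.

**Keywords**: Stochastic control; Random coefficients; Semimartingale; Stochastic HJB equation; Ornstein's non-inequality

## 1 Introduction

When the coefficients of a control problem are random, its value function $V(t,x)$ is a random field. Dynamic programming leads formally to the stochastic Hamilton–Jacobi–Bellman (HJB) equation of Peng [14]. This equation prescribes the drift of the process $V(\cdot,x)$, so its pointwise form presupposes that $V(\cdot,x)$ is a semimartingale. Dynamic programming gives this property along controlled trajectories, but not at a frozen state.

Meng, Dong, Shen and Tang [12] derived the equation for systems with jumps and recursive costs. They assumed the semimartingale property, and in their conclusion they left open the conditions under which it holds. The same assumption appears in the smooth part of the duality theory of [2].

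The property is known for linear-quadratic problems [18, 19, 20]. It also follows from the regularity theory of super-parabolic equations with uncontrolled volatility [10, 14]. For controlled volatility, Qiu [16] introduced weak solutions based on nonnegative defect measures. Viscosity solutions are studied in [11, 17]; in particular, [17] proves uniqueness for random, degenerate and controlled volatility. These notions of solution do not require $V(\cdot,x)$ to be a semimartingale.

Some condition is needed. If $dX=dW$ and the cost is $v(X_T-W_T)$, then $V(t,x)=v(x-W_t)$. By [5], a function of a scalar Brownian motion is a semimartingale only when it is a difference of convex functions.

The purpose of this paper is to answer the question in terms of the volatilities available to the controller. For a compact set $\Sigma$ of matrices, let $\Sigma^q$ be the set of matrices $\sigma$ such that
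$$(1,\sigma,\sigma\sigma^\top)\in\operatorname{span}\{(1,\tau,\tau\tau^\top):\tau\in\Sigma\}.$$
The following conditions are necessary and sufficient for the semimartingale property to hold in all problems that offer the volatilities in $\Sigma$ (Definition 2.1).

| | at every state | at almost every state |
|---|---|---|
| Lipschitz data (Assumption 2.1) | $0\in\Sigma$ | $0\in\Sigma^q$ |
| smooth data (Assumptions 2.1 and 2.2) | $0\in\operatorname{conv}\Sigma$ | no condition |

Necessity refers to this whole class of problems: the counterexamples use one further volatility and some further state variables. For control-affine volatility with constant coefficients and one Brownian motion, we also obtain an exact criterion without enlarging the system.

Two consequences may be unexpected. First, control of the volatility, usually the main obstacle in this theory, has a regularizing effect. For a scalar state and noise, any three distinct constant volatilities make $V(\cdot,x)$ a semimartingale for almost every $x$. This holds for merely Lipschitz data, which may depend on all of the noise. Second, no smoothness of the coefficients in $x$ is enough by itself to give the property at every state.

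Our proofs use several known ideas.

- We regularize by Krylov's method of shaking the coefficients [9], which is also used in [17].
- We estimate a discrete form of the defect measures of [16].
- For smooth data we use semiconcavity, a standard tool; see [3, 4].
- The Lipschitz counterexample rests on a one-sided form of Ornstein's non-inequality [13]. We prove it by the lamination method of [6] and the argument of Kirchheim and Kristensen [7].
- The smooth counterexample adapts to martingale fields the stopped multiscale sums behind the lower bound of Ajtai, Komlós and Tusnády [1].

Section 2 formulates the problem and the results. Section 3 derives an inequality from dynamic programming, and Section 4 proves the sufficient conditions. Sections 5 and 6 prove necessity.

## 2 Notations, problem formulation and main results

### 2.1 Notations and preliminary

Fix $T>0$. The filtration $(\mathscr F_t)$ is the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure. The latter has intensity $\nu(de)dt$ with $\nu(E)<\infty$, and $\tilde\mu$ is its compensated version.

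We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathscr F_t]$ and $P:Q=\operatorname{tr}(PQ^\top)$. The norm of $L^2(\nu)$ is $\|\cdot\|$, and $B_R$ is the closed ball of radius $R$ about $0$. For $\Phi:\mathbb R^n\to\mathbb R^d$, $D\Phi$ is the $n\times d$ matrix $(\partial_i\Phi^l)$. Constants $C$ are deterministic and may change from line to line.

For a bounded adapted process $Y$ and a partition $\pi=(t_k)$ of $[0,T]$, put
$$\operatorname{MV}_\pi(Y)=\sum_k\mathbb E\big|\mathbb E_{t_k}[Y_{t_{k+1}}-Y_{t_k}]\big|.$$
This quantity increases under refinement. We use two classical facts [15, Chapters II and III].

- If $Y$ is càdlàg and $\sup_\pi\operatorname{MV}_\pi(Y)<\infty$, then $Y$ is a semimartingale (Rao's theorem). By right continuity, dyadic partitions suffice.
- The elementary integrals of a semimartingale with integrands bounded by one form a set that is bounded in probability.

We also use the standard estimates for backward equations (BSDEs); see [8]. Let $(Y,Z,K)$ solve a BSDE on $[t,s]$ with terminal value $\xi$ and generator bounded by $a_r+C(|Y_r|+|Z_r|+\|K_r\|)$. Then $\mathcal N=\sup_r|Y_r|^2+\int_t^s(|Z_r|^2+\|K_r\|^2)dr$ satisfies
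$$\mathbb E_t\mathcal N\le C\,\mathbb E_t\Big[\xi^2+\Big(\int_t^sa_rdr\Big)^2\Big],\qquad \mathbb E_t\mathcal N^2\le C\,\mathbb E_t\Big[\xi^4+\int_t^sa_r^4dr\Big].\tag{2.1}$$

### 2.2 The control problem

Let $U$ be a compact subset of a Euclidean space. An admissible control is a predictable $U$-valued process. For initial data $(t,x)\in[0,T]\times\mathbb R^n$, consider
$$\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_Eg(s,e,X_{s-},u_s)\tilde\mu(de,ds),\\
dY_s&=-f\Big(s,X_s,u_s,Y_s,Z_s,\int_EK_s(e)l(s,e)\nu(de)\Big)ds+Z_sdW_s+\int_EK_s(e)\tilde\mu(de,ds),
\end{aligned}\tag{2.2}$$
with $X_t=x$ and $Y_T=h(X_T)$. The cost and the value function are
$$J(t,x;u)=Y_t,\qquad V(t,x)=\operatorname*{ess\,inf}_uJ(t,x;u).$$

**Assumption 2.1** (Lipschitz data). The maps $b,\sigma,g,f,l$ are predictable and continuous in $u$, and $h$ is $\mathscr F_T$-measurable. There are a constant $C$ and nonnegative functions $\rho,\bar l$ on $E$, with $\int_E(\exp\rho+\bar l^{\,2})d\nu<\infty$, such that the following hold uniformly in the remaining variables.

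(i) $b$ and $\sigma$ are $C$-Lipschitz in $x$ and bounded by $C(1+|x|)$. The same is true of $g$ with $\rho(e)$ in place of $C$.

(ii) With $\theta=(y,z,k)$, we have $|f(t,0,u,0)|+|h(0)|\le C$ and
$$|f(t,x,u,\theta)-f(t,x',u,\theta')|+|h(x)-h(x')|\le C(1+|x|+|x'|)|x-x'|+C|\theta-\theta'|.$$

(iii) $f$ is nondecreasing in $k$, and $0\le l(t,e)\le\bar l(e)$.

These are the standing assumptions of [12], with the square integrability of $l$ made explicit. We need neither Lipschitz continuity in $u$ nor invertibility of the jump map. Our counterexamples have both properties.

**Assumption 2.2** (smooth data). The first derivatives of $b,\sigma,h$ in $x$, and of $f$ in $(x,y,z,k)$, are $C$-Lipschitz in these variables. The derivative $D_xg$ is $\rho(e)$-Lipschitz in $x$.

By Lemma 3.2 below, each process $V(\cdot,x)$ has a càdlàg modification. We always use that modification.

### 2.3 Main results

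Write $\Sigma(t,x)=\{\sigma(t,x,u):u\in U\}$.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) Fix $x$. If $0\in\Sigma(t,x)$ for a.e. $(t,\omega)$, then $V(\cdot,x)$ is a semimartingale.*

*(ii) Fix $x$. If Assumption 2.2 holds and $0\in\operatorname{conv}\Sigma(t,x)$ for a.e. $(t,\omega)$, then $V(\cdot,x)$ is a semimartingale.*

*(iii) Let $O\subset\mathbb R^n$ be open, let $\Lambda<\infty$, and let $u^1,\dots,u^N$ be admissible controls. Put $\sigma_i(t,x)=\sigma(t,x,u^i_t)$. Suppose that for a.e. $(t,\omega)$ and all $x\in O$ there are real numbers $\lambda_i=\lambda_i(t,\omega,x)$ with $\sum_i|\lambda_i|\le\Lambda$ and*
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_i\sigma_i=0,\qquad\sum_i\lambda_i\sigma_i\sigma_i^\top=0.\tag{2.3}$$
*Then $V(\cdot,x)$ is a semimartingale for almost every $x\in O$.*

*(iv) If Assumption 2.2 holds, then $V(\cdot,x)$ is a semimartingale for almost every $x$.*

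**Remark 2.1.** The weights in (2.3) may be negative and need no regularity. For example, suppose that $U$ has nonempty interior and that $\sigma(t,x,\cdot)$ is affine. Suppose also that this affine map vanishes at a point $\bar u(t,\omega,x)$ that is uniformly bounded for $x\in O$. The point $\bar u$ need not belong to $U$. Choose points $u^i\in U$ whose values determine every quadratic polynomial. The Lagrange weights for evaluation at $\bar u$ then satisfy (2.3).

**Definition 2.1.** Let $\Sigma\subset\mathbb R^{n\times d}$ be nonempty and compact. A problem with state space $\mathbb R^n\times\mathbb R^{n'}$, $n'\ge0$, *offers* $\Sigma$ if for each $\tau\in\Sigma$ there is $u\in U$ with $\sigma(\cdot,\cdot,u)\equiv\binom{\tau}{0}$.

**Theorem 2.2.** *Consider all problems that offer $\Sigma$ and satisfy Assumption 2.1.*

*(a) In all of them $V(\cdot,x)$ is a semimartingale for every $x$ if and only if $0\in\Sigma$.*

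*(b) In all of them $V(\cdot,x)$ is a semimartingale for almost every $x$ if and only if $0\in\Sigma^q$. If $0\notin\Sigma^q$, there is one in which the property fails for every $x$.*

*Now consider only those that also satisfy Assumption 2.2.*

*(c) In all of them $V(\cdot,x)$ is a semimartingale for every $x$ if and only if $0\in\operatorname{conv}\Sigma$.*

*(d) In all of them $V(\cdot,x)$ is a semimartingale for almost every $x$.*

The conditions in (b) and (c) are not comparable. For $n=d=1$, the set $\{1,2,3\}$ satisfies only the first and $\{-1,1\}$ only the second.

**Corollary 2.3.** *Let $d=1$, let $U\subset\mathbb R^m$ have nonempty interior, and let $\sigma(t,x,u)=\sigma^0+\sigma^1u$ with constant $\sigma^0\in\mathbb R^n$ and $\sigma^1\in\mathbb R^{n\times m}$. Then $V(\cdot,x)$ is a semimartingale for almost every $x$, for all choices of the other data satisfying Assumption 2.1, if and only if $\sigma^0$ lies in the range of $\sigma^1$.*

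## 3 A dynamic programming inequality with jumps

### 3.1 Preliminary results

We recall two results of [12, Section 3], whose proofs do not use Lipschitz continuity in $u$. Under Assumption 2.1,
$$|V(t,x)|\le C(1+|x|^2),\qquad|V(t,x)-V(t,x')|\le C(1+|x|+|x'|)|x-x'|.\tag{3.1}$$
Moreover, for $t\le s$,
$$V(t,x)=\operatorname*{ess\,inf}_uY^u_t,\tag{3.2}$$
where $Y^u$ solves the BSDE in (2.2) on $[t,s]$ with terminal value $V(s,X_s)$.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for each $R$ there is $C_R$ such that $V(t,x)-C_R|x|^2$ is a.s. concave on $B_R$ for every $t$.*

*Proof.* Fix a control and start (2.2) from $x$ and from $x\pm y$, all in $B_R$. Let $\Delta$ denote either first difference and $\Delta^2$ the second difference. The usual SDE estimates give, for $p\ge2$,
$$\mathbb E_t\sup|\Delta X|^p\le C|y|^p,\qquad\mathbb E_t\sup|\Delta^2X|^p\le C|y|^{2p}.$$
The second estimate in (2.1), applied to $\Delta(Y,Z,K)$, gives $\mathbb E_t\mathcal N^2\le C_R|y|^4$.

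By Taylor's formula, the generator of $\Delta^2Y$ is bounded by $a+C(|\Delta^2Y|+|\Delta^2Z|+\|\Delta^2K\|)$, where
$$a=C(1+|X|)|\Delta^2X|+C\sum_\pm\big(|\Delta X|^2+|\Delta Y|^2+|\Delta Z|^2+\|\Delta K\|^2\big).$$
The terminal value is bounded by the terms of $a$ that involve $X$. The first estimate in (2.1) now gives $|\Delta^2J|\le C_R|y|^2$, uniformly in the control. The upper bound passes to the essential infimum. ∎

### 3.2 The inequality

The next lemma removes the drift, the jumps and the generator from the problem. Fix $R\ge 1$, and let $\Pi$ be the projection onto $B_{R+2}$. Using (3.1), choose $c_R$ with $c_R+V\ge1$ on $B_{R+2}$, and set
$$v(t,x)=\big(c_R+V(t,\Pi x)\big)^2.\tag{3.3}$$
The field $v$ is bounded and Lipschitz in $x$. Under Assumption 2.2 it is also semiconcave on $B_{R+2}$. For $x\in B_R$, the process $V(\cdot,x)$ is a semimartingale as soon as $v(\cdot,x)$ is.

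**Lemma 3.2.** *Let Assumption 2.1 hold. For $x\in B_{R+1}$, $t\le s$ and every admissible $u$,*
$$v(t,x)\le\mathbb E_t\,v\Big(s,\,x+\int_t^s\sigma(r,x,u_r)dW_r\Big)+C(s-t).\tag{3.4}$$
*The constant depends only on $R$, $T$ and the bounds in Assumption 2.1. Moreover, $V(\cdot,x)$ has a càdlàg modification.*

*Proof.* Put $\delta=s-t$, $\xi=V(s,X_s)$ and $\xi'=V(s,\Pi X_s)$. Let $\varsigma$ be the conditional standard deviation of $\xi'$ given $\mathscr F_t$.

For $p\ge2$ we have $\mathbb E_t|X_s-x|^p\le C\delta$. Since $\xi=\xi'$ unless $|X_s-x|\ge1$, (3.1) gives $|\xi-\xi'|\le C|X_s-x|^2$. Hence
$$\mathbb E_t|\xi-\xi'|+\mathbb E_t|\xi-\xi'|^2\le C\delta.$$
Apply (2.1) to $Y^u-\mathbb E_t\xi$. This gives $\mathbb E_t\mathcal N\le C(\varsigma^2+\delta)$, and therefore
$$|Y^u_t-\mathbb E_t\xi'|\le C\delta+\mathbb E_t\int_t^s|f|\,dr\le C\delta+C\sqrt\delta\,\varsigma.\tag{3.5}$$
By (3.2), $V(t,x)\le Y_t^u$. Adding $c_R$ and squaring, we obtain
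$$\begin{aligned}v(t,x)&\le(c_R+\mathbb E_t\xi')^2+C\delta+C\sqrt\delta\,\varsigma\\&=\mathbb E_tv(s,X_s)-\varsigma^2+C\delta+C\sqrt\delta\,\varsigma\ \le\ \mathbb E_tv(s,X_s)+C\delta.\end{aligned}$$

The drift integral and the jump integral in (2.2) have conditional $L^1$ norm at most $C\delta$, because $\rho\in L^1(\nu)$. So does $\int_t^s[\sigma(r,X_r,u_r)-\sigma(r,x,u_r)]dW_r$, by the Itô isometry. Since $v$ is Lipschitz, (3.4) follows.

Finally, (3.2) and (3.5) give $|V(t,x)-\mathbb E_tV(s,x)|\le C\sqrt{s-t}$. Let $s_j(t)$ be the first dyadic point of order $j$ strictly after $t$, with $s_j(T)=T$. The càdlàg processes $\mathbb E_tV(s_j(t),x)$ converge uniformly, and their limit is the required modification. ∎

## 4 The semimartingale property of the value function

This section proves Theorem 2.1.

### 4.1 A fixed state

*Proof of (i).* Take $R\ge|x|$. By measurable selection there is an admissible control with $\sigma(t,x,u_t)=0$ a.e. By (3.4), $v(t,x)+Ct$ is a submartingale. ∎

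*Proof of (ii).* Fix $t\le s$. The function $v(s,\cdot)$ is globally Lipschitz and is semiconcave near $x$. Hence it has a bounded $\mathscr F_s$-measurable supergradient $p$ with
$$v(s,x+y)\le v(s,x)+p\cdot y+C|y|^2\qquad\text{for all }y.$$
Let $\Gamma_r\in\mathbb R^{n\times d}$ be the Brownian integrand in the martingale representation of $p$. Choose a predictable $u_r$ that minimizes $\Gamma_r:\sigma(r,x,u)$ over $U$. The minimum is nonpositive, because $0\in\operatorname{conv}\Sigma(r,x)$. By (3.4),
$$v(t,x)\le\mathbb E_tv(s,x)+\mathbb E_t\int_t^s\Gamma_r:\sigma(r,x,u_r)dr+C(s-t)\le\mathbb E_tv(s,x)+C(s-t).$$
Again $v(t,x)+Ct$ is a submartingale. ∎

### 4.2 Almost every state

We prove (iii) and (iv) together. In case (iv), take $O=\mathbb R^n$, $N=1$ and any constant control $u^1$. Fix $\varphi\in C_c^\infty(O)$ with $0\le\varphi\le1$ and support in $B_R$. Constants $C$ do not depend on the parameters $\varepsilon$ and $\delta$ introduced below.

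**Step 1. Shaking the volatility.** View $(\sigma_i(t,\cdot))_{i\le N}$ as a predictable process with values in a set of tuples of functions, with the metric
$$\max_i\sup_x\frac{|\sigma_i(x)-\sigma_i'(x)|}{1+|x|^2}.$$
This set is totally bounded, by the Arzelà–Ascoli theorem. Predictable sets can be approximated in measure by finite unions of dyadic predictable rectangles. Hence, for each $\varepsilon\in(0,1]$, there is a process $(\sigma^\varepsilon_i)_{i\le N}$ with the following properties.

- On each interval $(t_k,t_{k+1}]$ of some dyadic partition, it is constant in time and $\mathscr F_{t_k}$-measurable.
- It takes finitely many values, all of them values of the original process outside the exceptional null set. So it obeys the same bounds, and (2.3) in case (iii).
- Its distance $d_t$ from the original process satisfies $\mathbb E\int_0^Td_t^8\,dt\le\varepsilon^8$.

Enlarge $U$ by new actions $(i,z)$, with $i\le N$ and $z\in B_\varepsilon$. The action $(i,z)$ has volatility $\sigma_i^\varepsilon(t,x+z)$, and the same $b,g,f$ as $u^i_t$. The enlarged problem satisfies our assumptions uniformly in $\varepsilon$. Let $V^\varepsilon$ be its value function, and define $v^\varepsilon$ by (3.3), with $c_R$ chosen to serve for all these problems.

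Replacing $(i,z)$ by $u_t^i$ changes the volatility by at most $C(\varepsilon+d_t)(1+|x|^2)$. The stability estimates for (2.2) therefore give, on $B_{R+2}$,
$$0\le V(t,x)-V^\varepsilon(t,x)\le C\Big(\mathbb E_t\int_0^T(\varepsilon+d_s)^8ds\Big)^{1/8}.$$

Let $w(t,\cdot)$ be the convolution of $v^\varepsilon(t,\cdot)$ with a smooth probability density supported in $B_\varepsilon$. On $B_R$ we have
$$0\le w\le C,\qquad|Dw|\le C,\qquad\mathbb E|w(t,x)-v(t,x)|\le C\varepsilon.\tag{4.1}$$
In case (iv) we also have $D^2w\le CI$ on $B_R$.

Take a finer dyadic partition $(t_k)$, with mesh $\delta$. Write $w_k=w(t_k,\cdot)$, $\mathbb E_k=\mathbb E_{t_k}$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. From now on $\sigma_i$ stands for $\sigma_i^\varepsilon$.

Apply (3.4) to the enlarged problem at the state $x-z$, with the constant action $(i,z)$. The frozen volatility is then $\sigma_i(x)$, which does not depend on $z$. Averaging over $z$ gives
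$$w_k(x)\le\mathbb E_k\,w_{k+1}\big(x+\sigma_i(x)\Delta W_k\big)+C_0\delta,\qquad x\in B_R.\tag{4.2}$$

**Step 2. The defects.** On $(t_k,t_{k+1}]$, write $w$ for $w_k$ and define
$$A=\delta^{-1}\mathbb E_k[w_{k+1}-w_k],\qquad\Phi=\delta^{-1}\mathbb E_k[w_{k+1}\Delta W_k],$$
$$q(\tau)=A+\tau:D\Phi+\tfrac12\tau\tau^\top:D^2w.$$
Put $\langle\psi\rangle=\mathbb E\int_0^T\int_{B_R}\psi\,dx\,dt$. Our aim is the estimate
$$\langle\varphi^2|A|\rangle\le C\qquad\text{for all }\delta\le\delta(\varepsilon).\tag{4.3}$$

Taylor's formula in (4.2) gives
$$m_i:=q(\sigma_i)+C_0+\mathcal R\ge0,\qquad\mathcal R=C\big(\mathbb E_k|D^2w_{k+1}-D^2w_k|^2\big)^{1/2}+C_\varepsilon\sqrt\delta.\tag{4.4}$$
Each process $v^\varepsilon(\cdot,y)$ is bounded and càdlàg, so
$$\sum_k\delta\,\mathbb E|v^\varepsilon(t_{k+1},y)-v^\varepsilon(t_k,y)|^2\to0\qquad\text{as }\delta\to0.$$
Since $D^2w$ is an integral of $v^\varepsilon$ against a bounded kernel, $\langle\mathcal R\rangle\to0$ for fixed $\varepsilon$. We take $\delta$ so small that every term below containing $\mathcal R$ is at most one.

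Bessel's inequality gives $\mathbb E_k(w_{k+1}-w_k)^2\ge\delta|\Phi|^2$. Hence
$$\mathbb E_kw_{k+1}^2-w_k^2\ge\delta\,(2wA+|\Phi|^2).\tag{4.5}$$
Multiply by $\varphi^2$, integrate and sum over $k$. Using $w\ge0$ and (4.4), we obtain
$$\begin{aligned}\langle\varphi^2|\Phi|^2\rangle&\le C+2\big\langle\varphi^2w\big(\sigma_1:D\Phi+\tfrac12\sigma_1\sigma_1^\top:D^2w+C_0+\mathcal R\big)\big\rangle\\&\le C+C\langle\varphi|\Phi|\rangle.\end{aligned}$$
The last step is one integration by parts in $x$, which uses only the Lipschitz bounds on $w$ and $\sigma_1$. Thus $\langle\varphi^2|\Phi|^2\rangle\le C$.

Now integrate (4.4) against $\varphi^2$. The term containing $A$ telescopes, and the other two terms of $q(\sigma_i)$ are integrated by parts as before. This gives
$$\langle\varphi^2m_i\rangle\le C,\qquad i=1,\dots,N.\tag{4.6}$$

**Step 3. Proof of (4.3) in case (iii).** By (2.3), $A=\sum_i\lambda_iq(\sigma_i)$ on $O$. Therefore
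$$|A|\le\Lambda\sum_i(m_i+C_0+\mathcal R),$$
and (4.3) follows from (4.6).

**Step 4. Proof of (4.3) in case (iv).** The bound $D^2w\le CI$ implies $|D^2w|\le C-\operatorname{tr}D^2w$. Integration by parts then gives
$$\langle\varphi^2|D^2w|\rangle\le C.\tag{4.7}$$
Put
$$\sigma=\sigma_1,\qquad P=D^2w\,\sigma,\qquad\Xi=D\Phi+P,\qquad G=\operatorname{div}(\varphi^4Dw).$$
Note that $G\le C\varphi^2$ and $\langle G\rangle=0$.

Apply (4.5) to each $\partial_jw$, with the weight $\varphi^4$. This gives $\langle\varphi^4|D\Phi|^2\rangle\le C+2\langle GA\rangle$. Substitute for $A$ from (4.4). Since $\langle Gm_1\rangle\le C$ by (4.6), we get
$$\big\langle\varphi^4|D\Phi|^2+G\,\sigma:(2D\Phi+P)\big\rangle\le C.\tag{4.8}$$

For smooth $\chi:\mathbb R^n\to\mathbb R^d$, two integrations by parts give
$$\Big|\int G\,\sigma:D\chi\,dx-\int\varphi^4P:D\chi\,dx\Big|\le C\int\varphi^2|D\chi|\,dx.$$
By approximation this also holds for locally Lipschitz $\chi$. Take $\chi=2\Phi+\sigma^\top Dw$, so that $|D\chi-(2D\Phi+P)|\le C$. Since
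$$|D\Phi|^2+P:(2D\Phi+P)=|\Xi|^2,$$
inequalities (4.7) and (4.8) yield $\langle\varphi^4|\Xi|^2\rangle\le C+C\langle\varphi^2|\Xi|\rangle$. Hence $\langle\varphi^2|\Xi|\rangle\le C$. Finally,
$$|A|\le m_1+C_0+\mathcal R+C|\Xi|+C|D^2w|,$$
which proves (4.3).

**Step 5. Passage to the limit.** Fix a dyadic partition $\pi$. By (4.3) and monotonicity under refinement,
$$\int\varphi^2\operatorname{MV}_\pi(w(\cdot,x))\,dx\le C.$$
Letting $\varepsilon\to0$ and using (4.1), we obtain the same bound for $v$. Monotone convergence along the dyadic partitions gives
$$\int\varphi^2\sup_\pi\operatorname{MV}_\pi(v(\cdot,x))\,dx\le C.$$
Rao's theorem therefore applies at almost every $x$ with $\varphi(x)>0$. Since $\varphi$ was arbitrary, (iii) and (iv) are proved. ∎

## 5 Counterexamples with Lipschitz data

In this section the state space is $\mathbb R^{\bar n}$. Let $\Sigma'\subset\mathbb R^{\bar n\times d}$ be compact, possibly empty, and let $\sigma_*\notin\Sigma'$. Put
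$$a_\tau=(\tau-\sigma_*)(\tau-\sigma_*)^\top\quad(\tau\in\Sigma'),\qquad a_*=\sigma_*\sigma_*^\top.$$
For a Lipschitz function $v$ on $\mathbb R^{\bar n}$, consider the problem
$$U=\Sigma'\cup\{\sigma_*\},\qquad dX_s=u_s\,dW_s,\qquad f=\tfrac12\mathbf 1_{\{u\ne\sigma_*\}},\qquad h(x)=v(x-\sigma_*W_T).\tag{5.1}$$
It satisfies Assumption 2.1 if $v$ is bounded on the range of $\sigma_*$.

**Lemma 5.1.** *Let $\mathcal Y$ be a subspace containing the range of $\sigma_*$. Suppose that for every $L$ there is a smooth function $\psi$ with the following properties.*

1. *$\psi$ is bounded on $\mathcal Y$, and all its derivatives of positive order are bounded.*
2. *$a_\tau:D^2\psi\ge-1$ for all $\tau\in\Sigma'$.*
3. *For all sufficiently large $S$,*
$$\inf_{y\in\mathcal Y}\mathbb P\Big(\frac1S\int_0^S|a_*:D^2\psi|(y-\sigma_*W_t)\,dt\ge L\Big)\ge\frac34.$$

*Then there is a Lipschitz function $v$, bounded on $\mathcal Y$, for which (5.1) has the value function $V(t,x)=v(x-\sigma_*W_t)$, and $V(\cdot,y)$ is not a semimartingale for any $y\in\mathcal Y$.*

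*Proof.* We construct $v=\sum_{j\ge1}2^{-j}\lambda_j^{-2}\psi_j(\lambda_j\,\cdot)$, with partial sums $v_j$, together with integers $N_j$.

At stage $j$, choose $\psi_j$ for a number $L$ with $2^{-j}L\ge2j/T+\sup|a_*:D^2v_{j-1}|$. Then choose $\lambda_j$ so large that the $j$-th term is $2^{-j}$-Lipschitz and is bounded on $\mathcal Y$ by $2^{-j}/\max(1,N_1,\dots,N_{j-1})$. By property 3 and Brownian scaling, we can also arrange that, for every $y\in\mathcal Y$,
$$\mathbb P(I_j\ge j)\ge\tfrac34,\qquad I_j:=\tfrac12\int_0^T|a_*:D^2v_j|(y-\sigma_*W_t)\,dt.$$

Divide $[0,T]$ into $N_j$ equal intervals. On each interval let $H^j$ be the sign of $(a_*:D^2v_j)(y-\sigma_*W)$ at the left endpoint. The function $v_j$ is $1$-Lipschitz and has bounded third derivatives. If $N_j$ is large enough, independently of $y$, Itô's formula gives
$$\Big\|\int_0^TH^j_t\,dv_j(y-\sigma_*W_t)-I_j\Big\|_{L^2}\le|\sigma_*|\sqrt T+1.$$
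On $\mathcal Y$ we have $|v-v_j|\le1/N_j$. So replacing $v_j$ by $v$ changes this elementary integral by at most $2$. The elementary integrals of $v(y-\sigma_*W)$ are therefore unbounded in probability, and this process is not a semimartingale.

It remains to identify $V$. We have $a_\tau:D^2v_j\ge-1$. Hence $v_j(X_s-\sigma_*W_s)+\int_t^sf\,dr$ is a submartingale under every control. Letting $j\to\infty$ gives $J(t,x;u)\ge v(x-\sigma_*W_t)$. Equality holds for $u\equiv\sigma_*$. ∎

To verify property 3 we use the following observation. Let $F$ be continuous and periodic on $\mathcal Y$, and suppose that $\sigma_*^\top k\ne0$ for every nonzero vector $k$ of the dual lattice. Then
$$\frac1S\int_0^SF(y-\sigma_*W_t)\,dt\longrightarrow\text{mean of }F\qquad\text{in }L^2,\text{ uniformly in }y\in\mathcal Y.\tag{5.2}$$
For a character this is a direct computation. The general case follows by uniform approximation.

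The next lemma is the one-sided Ornstein inequality that we need. Its proof follows [6, 7].

**Lemma 5.2.** *Suppose that $a_*\notin\operatorname{span}\{a_\tau:\tau\in\Sigma'\}$, and that some vector $\eta\ne0$ satisfies $(\tau-\sigma_*)^\top\eta\ne0$ for all $\tau\in\Sigma'$. Then $\int|a_*:D^2\psi|\,dy$ is unbounded over those $\psi\in C_c^\infty((0,1)^{\bar n})$ that satisfy $a_\tau:D^2\psi\ge-1$ for all $\tau\in\Sigma'$.*

*Proof.* The symmetric matrices $P$ with $a_\tau:P>0$ for all $\tau$ form an open convex cone $\mathcal C$. It contains $P_0=\eta\eta^\top$. For $P\in\mathcal C$ define
$$F(P)=\sup\Big\{\int_{(0,1)^{\bar n}}|a_*:(P+D^2\psi)|\,dy\ :\ \psi\in C_c^\infty((0,1)^{\bar n}),\ P+D^2\psi\in\mathcal C\Big\}.$$
Since $a_\tau:P_0$ is bounded in $\tau$, it suffices to show that $F(P_0)=\infty$. The function $F$ is positively homogeneous of degree one, and $F(P)\ge|a_*:P|$.

We first show that $F$ is concave along rank-one segments. Let $P=(1-\theta)P'+\theta P''$, with $P',P''\in\mathcal C$ and $P''-P'=\zeta\zeta^\top$. Take a smooth periodic function $p$ with $-\theta\le p''\le1-\theta$, such that $p''$ equals these two bounds on open sets of density close to $1-\theta$ and $\theta$. Take a cutoff $0\le\chi\le1$ equal to one on most of the cube, and put
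$$\psi(y)=\chi(y)\lambda^{-2}p(\lambda\zeta\cdot y).$$
For large $\lambda$, the matrix $P+D^2\psi$ stays close to the segment $[P',P'']$, and so lies in $\mathcal C$. It equals $P'$ and $P''$ on open sets of measure close to $1-\theta$ and $\theta$. Fill most of these sets with finitely many small cubes, and add rescaled competitors for $F(P')$ and $F(P'')$ on them. This gives $F(P)\ge(1-\theta)F(P')+\theta F(P'')$.

Suppose that $F(P_0)<\infty$. For $H$ of rank one with $P\pm H\in\mathcal C$, concavity and $F\ge0$ give $F(P+H)\le2F(P)$. Rank-one matrices span the symmetric matrices, and $\mathcal C$ is connected. So $F$ is finite and locally bounded. Being separately concave in a rank-one basis, it is locally Lipschitz.

For any symmetric $P$, consider
$$s\mapsto F(P+sP_0)-sF(P_0)=s\big[F(P_0+P/s)-F(P_0)\big].$$
This function is concave on a half-line and bounded as $s\to\infty$, so it is nondecreasing. Its limit $F_1(P)$ is finite for all symmetric $P$, homogeneous, and concave along rank-one lines. Moreover,
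$$F_1\ge F\ \text{ on }\mathcal C,\qquad F_1(P+sP_0)=F_1(P)+sF(P_0)\quad(s\in\mathbb R).$$
Complete $P_0$ to a basis of rank-one matrices, and repeat this operation with each further basis element. Every step preserves the identities obtained before. We end with a linear function $F_\infty$ such that $F_\infty\ge F$ on $\mathcal C$.

By hypothesis there is a symmetric $Q$ with $a_\tau:Q=0$ for all $\tau$ and $a_*:Q=1$. Then $P_0\pm sQ\in\mathcal C$ for all $s>0$, and
$$2s\le F(P_0+sQ)+F(P_0-sQ)\le2F_\infty(P_0).$$
This is impossible for large $s$. ∎

**Proposition 5.3.** *Under the hypotheses of Lemma 5.2, there is a bounded Lipschitz function $v$ such that, in problem (5.1), $V(\cdot,x)$ is not a semimartingale for any $x$.*

*Proof.* The hypotheses imply $\sigma_*\ne0$. For almost every rotation of the lattice $2\sqrt{\bar n}\,\mathbb Z^{\bar n}$, no nonzero dual vector lies in the kernel of $\sigma_*^\top$. Fix such a lattice and extend the functions of Lemma 5.2 periodically. The translates have disjoint supports. By (5.2), Lemma 5.1 applies with $\mathcal Y=\mathbb R^{\bar n}$. ∎

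*Proof of Theorem 2.2 (a), (b) and (d).* Sufficiency follows from Theorem 2.1. For necessity, write states as $(x,x')\in\mathbb R^n\times\mathbb R^d$ and take
$$\Sigma'=\Big\{\binom\tau0:\tau\in\Sigma\Big\},\qquad\sigma_*=\binom0I.$$
Then (5.1) offers $\Sigma$, and
$$a_\tau=\begin{pmatrix}\tau\tau^\top&-\tau\\-\tau^\top&I\end{pmatrix},\qquad a_*=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

(b) The matrix $a_*$ belongs to $\operatorname{span}\{a_\tau\}$ exactly when $0\in\Sigma^q$. If $0\notin\Sigma^q$, Proposition 5.3 applies with $\eta=(0,e_1)$.

(a) Let $0\notin\Sigma$. Take $\chi\in C_c^\infty(\mathbb R^n)$ with $\chi(0)=1$, and put
$$\psi(x,x')=2L\Big(\chi(x)\cos x_1'+C_1\sqrt{1+|x|^2}\Big).$$
The last term is convex, and it is uniformly convex in $x$ on the support of $\chi$. Also, $|\tau|$ is bounded away from zero on $\Sigma$. Hence $a_\tau:D^2\psi\ge0$ for large $C_1$.

On $\mathcal Y=\{0\}\times\mathbb R^d$ we have $|a_*:D^2\psi|=2L|\cos x'_1|$, whose mean exceeds $L$. By (5.2), Lemma 5.1 applies. ∎

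*Proof of Corollary 2.3.* Sufficiency follows from Remark 2.1. If $\sigma^0$ is not in the range of $\sigma^1$, choose $\eta$ with $\eta^\top\sigma^1=0$ and $\eta\cdot\sigma^0=1$.

Apply Lemma 5.1 with $\bar n=1$, $\Sigma'=\emptyset$, $\sigma_*=1$ and $\psi=2L\cos$. It gives a bounded Lipschitz $v$ such that $v(y-W)$ is not a semimartingale for any $y$. Take $b=g=f=0$ and $h(x)=v(\eta\cdot x-W_T)$. The process $\eta\cdot X-W$ is constant under every control, so $V(t,x)=v(\eta\cdot x-W_t)$. ∎

## 6 A counterexample with smooth data

Sufficiency in Theorem 2.2(c) follows from Theorem 2.1(ii). Necessity is contained in the next result.

**Theorem 6.1.** *Let $0\notin\operatorname{conv}\Sigma$. There is a problem on $\mathbb R^{n+3}$ that offers $\Sigma$ and in which $V(\cdot,0)$ is not a semimartingale. In this problem $b=g=h=0$, and $\sigma$ is deterministic and independent of the state. The generator $f$ does not depend on $(y,z,k)$ and is a trigonometric polynomial of degree one in the state, with bounded random coefficients.*

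Put $\bar n=n+3$. By separation, there is $G_0\in\mathbb R^{n\times d}$ with $G_0:\tau\ge1$ on $\Sigma$. Let $G\in\mathbb R^{\bar n\times d}$ consist of $G_0$ followed by the three rows $e_1^\top,0,0$. For a deterministic function $\epsilon(t)\in\{-1,1\}^3$, set
$$\sigma_*(t)=\binom{0}{\epsilon(t)e_1^\top},\qquad\xi_t=-\int_0^t\sigma_*\,dW\ \in\{0\}\times\mathbb R^3.$$
Then
$$G:\sigma_*(t)=\epsilon_1(t),\qquad G:\Big(\binom\tau0-\sigma_*(t)\Big)\ge0\quad(\tau\in\Sigma).\tag{6.1}$$

We look for a value function of the form $M(t,x+\xi_t)$, where $M$ is a martingale field with bounded Hessian. Near $\xi_t$, the gradient of its integrand will be a large positive multiple of $G$. By (6.1), this creates a large drift at the frozen state $0$, while the actions in $\Sigma$ cannot profit from it.

### 6.1 A martingale field with bounded Hessian

**Proposition 6.2.** *There are constants $C,\alpha>0$ with the following property. For every $\ell\in(0,1]$ and $L\ge1$, there are a step function $\epsilon$ on $[0,\ell]$ and a field*
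$$M(t,y)=\int_0^t\Phi(s,y)\cdot dW_s,\qquad t\le\ell,$$
*adapted to $W$, smooth and $2\pi$-periodic in $y$, with all $y$-derivatives of $M$ and $\Phi$ bounded, such that:*

*(a) $|M|+|DM|+|D^2M|+|\Phi|\le C$;*

*(b) $|D\Phi-\kappa G|\le C$ for a predictable field $\kappa(t,y)\in[0,L]$;*

*(c) $\mathbb P\big(\int_0^\ell\kappa(t,\xi_t)\,dt\ge\alpha L\ell\big)\ge\alpha$.*

*Proof.* In Steps 1 and 2, $\xi$ may be any continuous adapted process in $\{0\}\times\mathbb R^3$. We also use an auxiliary law $\mathbb P_0$, under which $\xi$ is a three-dimensional Brownian motion independent of $W$. Distances between states are taken on the torus. Constants $C$ do not depend on $\ell$, $L$ or the parameters chosen below.

**Step 1. One scale.** Let $r$ be small, with $\pi/(5r)$ an integer. Let $p$ run over the finite set $\{0\}\times10r\mathbb Z^3$ modulo $2\pi$. Fix a smooth cutoff $\chi$ equal to one on $B_3$ and supported in $B_4$. Define periodic $\mathbb R^d$-valued functions by
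$$\psi_p(y)=\chi\big((y-p)/r\big)\,G^\top(y-p).$$
Their supports are disjoint, and $D\psi_p=G$ where $|y-p|\le3r$.

Let $s_p$ be the first time that $|\xi-p|\le r$. Let $t_p$ be the first later time at which $\xi$ or $W$ has moved a distance $r$ from its position at $s_p$, or $s_p+r^2$ if that is earlier. On $[s_p,t_p]$ we have $|\xi-p|\le2r$, so these intervals are disjoint. Define
$$\phi(t,y)=\sum_p\mathbf 1_{(s_p,t_p]}(t)\,\psi_p(y),\qquad I(t)=\sum_p\mathbf 1_{(s_p,t_p]}(t),$$
$$m(t,y)=\int_0^t\phi(s,y)\cdot dW_s=\sum_p\psi_p(y)\cdot(W_{t\wedge t_p}-W_{t\wedge s_p}).$$
For each $y$ there is a random time interval of length at most $r^2$, with indicator $\iota(\cdot,y)$, such that
$$|D^km|\le C_kr^{2-k},\qquad|D^k\phi|\le C_kr^{1-k}\iota\qquad(k\ge0).\tag{6.2}$$

We need two facts under $\mathbb P_0$. The first is that, for some $\alpha>0$ independent of $\ell$, and all small $r$,
$$\mathbb E_0\int_0^\ell I\,dt\ge4\alpha\ell.\tag{6.3}$$
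Indeed, a three-dimensional Brownian motion started at distance $a>r$ from the centre of a ball of radius $r$ hits that ball by time $\ell/2$ with probability $(r/a)\operatorname{erfc}((a-r)/\sqrt\ell)$. So each $p$ with $2r\le|p|\le\sqrt\ell$ satisfies $\mathbb P_0(s_p\le\ell/2)\ge r/(C\sqrt\ell)$. There are at least $\ell^{3/2}/(Cr^3)$ such points. By the strong Markov property and scaling, $t_p-s_p$ has conditional mean at least $r^2/C$. Multiplying these three bounds proves (6.3).

The second fact is that
$$D^2m(t,\xi_t)\rightharpoonup0\quad\text{weakly in }L^2(dt\otimes\mathbb P_0)\text{ as }r\to0.\tag{6.4}$$
Given the path $\xi$, the processes $W_{\cdot\wedge t_p}-W_{\cdot\wedge s_p}$ are orthogonal martingales. Only a point $p$ within $4r$ of $\xi_t$ contributes to $D^2m(t,\xi_t)$. Hence, for $s\ne t$,
$$\big|\mathbb E_0[D^2m(t,\xi_t):D^2m(s,\xi_s)]\big|\le C\,\mathbb P_0(|\xi_t-\xi_s|\le8r)\to0.$$
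It follows that $\int_0^\ell a(t)D^2m(t,\xi_t)\,dt\to0$ in $L^2(\mathbb P_0)$ for every bounded deterministic $a$. Since $D^2m$ is uniformly bounded, (6.4) follows by density.

**Step 2. Adding many scales.** Let $J\ge L^7$ be an integer and put $c=L/J$. We choose scales $r_1,\dots,r_J$ successively, with $r_{j+1}<r_j/6$. The objects of Step 1 at scale $r_j$ carry the index $j$.

Fix a smooth nonincreasing function $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$H_j=D^2m_j,\qquad S_j=c\sum_{i\le j}H_i,\qquad Q_j=c\sum_{i\le j}|S_i|^2,\qquad\theta_j=\vartheta(Q_{j-1}),$$
with $S_0=0$ and $Q_0=0$. The factor $\theta_j$ switches off the finer scales wherever the coarser Hessians have become large.

We claim that
$$\Big|c\sum_j\theta_jH_j\Big|\le C.\tag{6.5}$$
The increments of $(S_i)$ are at most $Cc$. If $|S_{j-1}|=a$, then at least $a/(2Cc)$ of the indices $i<j$ satisfy $|S_i|\ge a/2$. So $Q_{j-1}\ge a^3/(8C)$. Consequently $|S_j|\le C$ whenever $\theta_j>0$. Put $\theta_{J+1}=0$. The sum in (6.5) equals $\sum_j(\theta_j-\theta_{j+1})S_j$, and $\theta_j$ decreases in $j$. This proves (6.5).

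For fixed $y$, write $d\theta_j=\beta_j\,dt+\gamma_j\cdot dW$. The variable $\theta_j$ is a smooth function of the martingales $cH_1,\dots,cH_{j-1}$. Because $|S_i|\le CL$, each second partial derivative of this function is at most $CL^4$. Itô's formula and (6.2) give
$$\int_0^\ell|\beta_j|\,dt\le CL^4c^2\sum_{i,k}\frac{\min(r_i^2,r_k^2)}{r_ir_k}\le CL^4c^2J=\frac{CL^6}J.\tag{6.6}$$

Let $M$ be the martingale part of $c\sum_j\theta_jm_j$. Explicitly,
$$M=c\sum_j\Big(\theta_jm_j-\int_0^t(m_j\beta_j+\gamma_j\cdot\phi_j)\,ds\Big),\qquad\Phi=c\sum_j(\theta_j\phi_j+m_j\gamma_j).$$
The fields $\theta_j,\beta_j,\gamma_j$ and their $y$-derivatives are bounded in terms of $L$, $J$ and $r_1,\dots,r_{j-1}$. By (6.2), each of the following quantities is therefore at most $C'r_j$, where $C'$ depends only on those parameters:

- $D^k(\theta_jm_j)$ and $D^k\int_0^tm_j\beta_j\,ds$, for $k\le1$;
- $D^k\int_0^t\gamma_j\cdot\phi_j\,ds$, for $k\le2$;
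- $D^2(\theta_jm_j)-\theta_jH_j$ and $\int_0^t[D^2(m_j\beta_j)-H_j\beta_j]\,ds$;
- $\theta_j\phi_j+m_j\gamma_j$ and $D(\theta_j\phi_j+m_j\gamma_j)-\theta_jD\phi_j$.

Require $C'r_j\le1/L$. Then $M$, $DM$ and $\Phi$ are bounded by $C$. By (6.5) and (6.6),
$$|D^2M|\le C+CL^7/J\le C.$$
This proves (a).

We also have $|D\Phi-c\sum_j\theta_jD\phi_j|\le C$. Let $\mathbf 1_j(t,y)$ indicate that, at scale $j$, there is a point $p$ with $t\in(s_p,t_p]$ and $|y-p|\le3r_j$. Then $D\phi_j=\mathbf 1_jG$, except possibly when $r_j\le|y-\xi_t|\le6r_j$. For given $(t,y)$, this exception occurs for at most one $j$. Hence (b) holds with
$$\kappa=c\sum_j\theta_j\mathbf 1_j,\qquad\text{and then}\qquad\kappa(t,\xi_t)=c\sum_j\theta_j(t,\xi_t)I_j(t).$$

**Step 3. Most scales are retained along the path.** By (6.4), we can choose each $r_j$ so small that, in addition, (6.3) holds and
$$\Big|\mathbb E_0\int_0^\ell(H_i:H_j)(t,\xi_t)\,dt\Big|\le\frac\ell J\qquad\text{for all }i<j.$$
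Then $\mathbb E_0\int_0^\ell|S_j(t,\xi_t)|^2dt\le CL^2\ell/J$, and so $\mathbb E_0\int_0^\ell Q_J(t,\xi_t)\,dt\le CL^3\ell/J$.

Put $\mathcal K=\int_0^\ell\kappa(t,\xi_t)\,dt$. Since $\theta_j\ge1-Q_J$,
$$\mathbb E_0\mathcal K\ge L\ell\,(4\alpha-CL^3/J)\ge3\alpha L\ell,$$
provided that $J$ was chosen large enough at the outset.

**Step 4. Return to the given Brownian motion.** All scales are now fixed. Let the three components of $\epsilon$ be the Rademacher functions on $[0,\ell]$ of orders $k$, $k+1$ and $k+2$. These functions and their pairwise products tend weakly to zero as $k\to\infty$. The Gaussian processes $(\xi,W)$ are tight and their covariances converge. So their laws converge weakly to $\mathbb P_0$.

The variable $\mathcal K$ is a bounded continuous function of the path and of the finitely many times $s_p\wedge\ell$ and $t_p\wedge\ell$. These times are $\mathbb P_0$-a.s. continuous functionals of the path, because Brownian motion crosses a sphere immediately after hitting it. Thus $\mathbb E\mathcal K\ge2\alpha L\ell$ for large $k$. Since $0\le\mathcal K\le L\ell$, (c) follows. ∎

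### 6.2 Proof of Theorem 6.1

**The field.** Choose times $0=T_0<T_1<\cdots$ increasing to $T/2$, with $\ell_k=T_k-T_{k-1}\le1$. Choose $L_k\ge1$ with $2^{-k}\alpha L_k\ell_k\ge1$. On the $k$-th interval, apply Proposition 6.2 to the increments of $W$ over that interval, and call the resulting field $M_k$. This defines $\sigma_*$ on $[0,T/2)$. Put $\sigma_*=0$ afterwards, and set
$$M(t,y)=\sum_k2^{-k}M_k\big((t-T_{k-1})^+\wedge\ell_k,\ y-\xi_{T_{k-1}}\big).$$

The field $M$ is continuous, periodic in $y$, and a martingale in $t$. It is bounded in $C^{1,1}$, uniformly in $(t,\omega)$. Before time $T/2$ it is smooth in $y$, and its integrand satisfies $|D\Phi-\kappa G|\le C$ with $\kappa\ge0$. The events in Proposition 6.2(c) for different intervals are independent. By the second Borel–Cantelli lemma,
$$\int_0^{T/2}\kappa(t,\xi_t)\,dt=\infty\qquad\text{a.s.}\tag{6.7}$$

**The control problem.** Put $\bar M(x)=M(T/2,x+\xi_{T/2})$. For $\zeta\in[0,2\pi]^{\bar n}$, define
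$$F(x,\zeta)=\bar M(\zeta)+\sum_i\partial_i\bar M(\zeta)\sin(x_i-\zeta_i)+C_1\sum_i\big(1-\cos(x_i-\zeta_i)\big).$$
For large $C_1$, periodicity and the $C^{1,1}$ bound give $F(x,\zeta)\ge\bar M(x)$. Equality holds when $x=\zeta$ modulo $2\pi$.

The actions are pairs $(\tau,\zeta)$ with $\tau\in\Sigma\cup\{*\}$, where $*$ is an isolated point. The volatility is $\binom\tau0$ for $\tau\in\Sigma$, and $\sigma_*(t)$ for $\tau=*$. Take $b=g=h=0$ and
$$f(t,x,\tau,\zeta)=C_2\mathbf 1_{\{\tau\ne*\}}+\frac2T\mathbf 1_{\{t>T/2\}}F(x,\zeta).$$
These data have the form stated in the theorem, and they are Lipschitz in the action.

**The value function.** We claim that, for large $C_2$, $V$ equals
$$\hat V(t,x)=\begin{cases}M(t,x+\xi_t),&t\le T/2,\\ \frac2T(T-t)\bar M(x),&t\ge T/2.\end{cases}$$

Before time $T/2$, the process $X+\xi$ has volatility $\hat\sigma=\sigma(s,u_s)-\sigma_*(s)$. By the Itô–Wentzell formula, the drift of $\hat V(s,X_s)$ is
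$$\hat\sigma:D\Phi+\tfrac12\hat\sigma\hat\sigma^\top:D^2M.\tag{6.8}$$
This vanishes when $\tau=*$. By (6.1), it is at least $-C$ when $\tau\in\Sigma$.

After time $T/2$, apply Itô's formula to mollifications of $\bar M$, and use $F\ge\bar M$ together with the bound on $D^2\bar M$. Since $\hat V$ is bounded and continuous, the two time intervals can be joined. For large $C_2$, we conclude that
$$\hat V(s,X_s)+\int_t^sf\,dr$$
is a submartingale under every control. It is a martingale when $\tau\equiv*$ and $\zeta_s=X_s$ modulo $2\pi$. Hence $V=\hat V$.

**The state $0$.** On $[0,T/2)$, the continuous process $V(t,0)=M(t,\xi_t)$ has the drift (6.8) with $\hat\sigma=-\sigma_*$. By (6.1), this drift differs from $-\epsilon_1(t)\kappa(t,\xi_t)$ by a bounded process. By (6.7), its absolute value has infinite integral over $[0,T/2)$ almost surely.

If $V(\cdot,0)$ were a semimartingale on $[0,T]$, uniqueness of the canonical decomposition would force this integral to be finite. So it is not a semimartingale. This proves Theorem 6.1 and completes the proof of Theorem 2.2. ∎

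**Remark 6.1.** Deleting the actions with $\tau\in\Sigma$ does not change $V$. The property can therefore fail even when the state equation is uncontrolled, with deterministic additive volatility, and the control enters only a running cost that is analytic in the state.

## 7 Conclusion

We have given sufficient conditions for the value function of [12] to be a semimartingale, without nondegeneracy and without invertibility of the jumps. For Lipschitz data, the almost-everywhere condition is that the zero volatility can be extrapolated from the available ones through their first two moments. For smooth data, the every-state condition is that it can be obtained by averaging them. As conditions on a set of offered volatilities, none of our criteria can be weakened.

Two questions are not settled here. Theorem 2.2 does not give an exact criterion when the state dimension and the entire volatility set are prescribed. Corollary 2.3 solves that problem for one class of systems, and Proposition 5.3 gives a further necessary condition. Also, the derivation of a classical solution in [12] assumes an absolutely continuous drift and spatial smoothness of the decomposition. We prove only the semimartingale property.
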